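# The Computational Price of Missing Data at Random in Single Functional Index Quantile Regression for Gaussian Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study conditional quantile estimation in the single functional index model when the index, the link and the missing at random (MAR) mechanism are unknown. The predictor is Gaussian, with known covariance and eigenvalues of order $j^{-a}$. The response is bounded, its covariance with the index is bounded below, and its conditional distribution function is $\alpha$-Hölder in the index. The probability of observing it is at least $p_0$, an arbitrary fixed number in $(0,1)$. With complete data, a polynomial rate is attainable in polynomial time. Under MAR it remains attainable by exhaustive search. For $\alpha<1$, however, the minimax rate among estimators using polynomially many statistical queries of inverse polynomial tolerance is logarithmic. We determine this rate up to constants, and it changes form at $\alpha=(a-1)/(a+1)$. If continuous learning with errors is hard, no polynomial-time estimator of any kind has a polynomial rate for $\alpha<1$. For $\alpha=1$ we construct one that does.

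**Keywords:** functional data analysis, single functional index, conditional quantile, missing at random, statistical queries, minimax rate

## 1. Introduction

The single functional index model assumes that a response $Y$ depends on a curve $X$ only through one score $\langle\theta,X\rangle$. Its purpose is to escape the logarithmic rates of fully nonparametric functional regression (Ferraty and Vieu, 2006; Mas, 2012). When responses are missing at random, the index can be handled in three ways:

1. **Treating it as known**, and smoothing the complete cases along it.
2. **Searching over a net of directions**, whose size is exponential in the number of basis functions.
3. **Estimating it from moments.** This is fast for Gaussian predictors (Brillinger, 1982), but the curves of the complete cases are no longer Gaussian.

Ferraty, Sued and Vieu (2013) and Ling, Liang and Vieu (2015) studied MAR responses with a functional predictor. Kadiri, Mekki and Rabhi (2023) gave almost complete rates for kernel conditional quantiles along a given index, and uniformly over sets of indices under entropy conditions. Allal, Kadiri and Rabhi (2024) considered asymptotic normality. For complete data, Aït-Saïdi, Ferraty, Kassa and Vieu (2008) selected the index by cross-validation, and Chen, Hall and Müller (2011) obtained polynomial rates by global least squares. This literature suggests that MAR responses affect only the constants. We ask whether that remains true when the index must be found in feasible time.

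In general it does not. We take Gaussian curves with known covariance and eigenvalues of order $j^{-a}$, a bounded response correlated with the index, an $\alpha$-Hölder link, and an observation probability bounded below. The rates for the integrated absolute error of the conditional quantiles are as follows, where $c>0$.

| Missingness | Link | Estimators | Rate |
|---|---|---|---|
| None, or depending only on the index | $0<\alpha\le1$ | polynomial time | $O(n^{-c})$ |
| MAR | $0<\alpha\le1$ | exhaustive search | $O(n^{-c})$ |
| MAR | $\alpha=1$ | polynomial time | $O(n^{-c})$ |
| MAR | $\frac{a-1}{a+1}<\alpha<1$ | polynomial statistical queries | $\asymp(\log\log n/\log n)^{\alpha/(1-\alpha)}$ |
| MAR | $0<\alpha\le\frac{a-1}{a+1}$ | polynomial statistical queries | $\asymp(\log n)^{-\alpha(a+1)/2}$ |

The two lower bounds need no complexity assumption, and they hold even if every response is observed with probability at least $0.99$. Both logarithmic rates are attained in polynomial time. The last one is attained by an estimator that ignores the index structure, so in that range missingness removes the whole benefit of the model for this class of estimators. For $\alpha<1$, a lattice-based hardness assumption excludes polynomial rates for all polynomial-time estimators.

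The closest computational results concern finite-dimensional predictors. Kakade, Kalai, Kanade and Shamir (2011) learn monotone Lipschitz links under arbitrary bounded designs. Song, Zadik and Bruna (2021) showed that noisy cosine links are hard. Damian, Pillaud-Vivien, Lee and Bruna (2024) and Diakonikolas, Iakovidis, Kane and Ren (2025) characterised hardness through vanishing conditional moments. In these hardness results the complete-data problem is already difficult, whereas all our complete-data models are easy. Verchand, Pensia, Haque and Kuditipudi (2026) found computational gaps for data missing *not* at random.

Our lower bound uses the hidden direction method of Diakonikolas, Kane and Stewart (2017), the correlation argument of Feldman et al. (2017), and moment matching by duality as in Diakonikolas, Kane, Pittas and Zarifis (2021). The new ingredient is a missingness mechanism that oscillates together with a small component of the link. Their product cancels the signal that would correct a slightly wrong index. The matching upper bound refines the index by estimating a multiplication operator in operator norm.

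Section 2 presents the model and the classes of estimators. Section 3 states the exact rate and proves the lower bounds. Section 4 constructs the estimators and proves their almost complete convergence.

## 2. Model and estimator

### 2.1. The functional nonparametric framework

Let $X$ take values in a separable Hilbert space $\mathcal H$, let $Y\in[0,1]$, and let $\delta$ indicate that $Y$ is observed. The data are $n$ independent copies of $O=(X,\delta,\delta Y)$. For an unknown $\theta\in\mathcal H$, put $Z=\langle\theta,X\rangle$ and assume that

$$\mathbb P(Y\le y\mid X)=F(y\mid Z).$$

The conditional quantile is $\vartheta_\theta(\gamma,x)=\inf\{y:F(y\mid\langle\theta,x\rangle)\ge\gamma\}$. An estimator $\hat\vartheta$ with values in $[0,1]$ has the losses

$$\ell_\gamma(\hat\vartheta)=\int|\hat\vartheta(\gamma,x)-\vartheta_\theta(\gamma,x)|\,d\mathbb P_X(x),\qquad \ell(\hat\vartheta)=\int_0^1\ell_\gamma(\hat\vartheta)\,d\gamma .$$

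### 2.2. The estimators

An estimator runs in *polynomial time* if $\hat\vartheta(\gamma,x)$ is computed in $n^{O(1)}$ operations. Reading one principal component score counts as one operation. In Section 3.2, real numbers are handled to polynomially many bits, as usual.

A *statistical query* (SQ) estimator (Kearns, 1998) learns about the data through approximate averages. It submits measurable functions $\psi(O)\in[-1,1]$, possibly adaptively and at random. For each it receives a number within a tolerance $\tau$ of $\mathbb E\psi(O)$. It may process the answers in any way. For $A\ge1$, let $\mathrm{SQ}_n(A)$ be the class of such estimators with at most $n^A$ queries and $\tau=n^{-A}$.

Our polynomial-time estimators use at most $n$ queries, with $\tau=n^{-1/3}$, in at most $n^{1/10}$ adaptive rounds. On a sample, each round is answered by averages over a fresh block of $\lfloor n^{9/10}\rfloor$ observations. By Hoeffding's inequality, for large $n$,

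$$\mathbb P(\text{some answer errs by more than }n^{-1/3})\le\exp(-n^{1/5}).\tag{2.1}$$

Hence any loss bound valid for all admissible answers fails only with summable probabilities. We denote this by $O_{a.co.}$.

### 2.3. Assumptions on the functional variable

**(H1)** $X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j$, where the $\xi_j$ are independent standard normal. The orthonormal basis $(e_j)$ and the nonincreasing eigenvalues $\lambda_j\asymp j^{-a}$, $a>1$, are known. The index satisfies $\operatorname{Var}Z=1$ and $\|\theta\|\le R$, where $R^2>1/\lambda_1$.

Thus $Z=\sum_jb_j\xi_j$, with $\sum b_j^2=1$ and $\sum b_j^2/\lambda_j\le R^2$.

### 2.4. The nonparametric model

**(H2)** $|F(y\mid z)-F(y\mid z')|\le L|z-z'|^\alpha$ for all $y,z,z'$, where $0<\alpha\le1$.

**(H3)** $\kappa_*:=\mathbb E(YZ)\ge\kappa$, where $0<\kappa\le\min(L,1)/30$.

**(H4)** $\mathbb P(\delta=1\mid X,Y)=p(X)\ge p_0$, where $0<p_0<1$.

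Let $\mathcal P$ be the class of laws satisfying (H1)–(H4), with the law of $X$ and all constants fixed. Write $\mu(z)=\mathbb E(Y\mid Z=z)$. By (H2), $\mu$ is $\alpha$-Hölder with constant $L$.

*Comments on the hypotheses.*

1. Brownian motion satisfies the distributional condition in (H1) with $a=2$.
2. (H2) is the usual Hölder condition in the predictor. Monotonicity in $z$ is not assumed.
3. (H3) makes the complete-data problem easy, because $\mathbb E(Y\xi_j)=\kappa_*b_j$.
4. (H4) and the index structure give $\mathbb P(\delta=1\mid Z,Y)=\mathbb P(\delta=1\mid Z)$. This is the MAR condition of Kadiri, Mekki and Rabhi (2023).

Throughout, $n$ is large and $c,C$ are positive constants that may depend on $\mathcal P$ and $A$. The estimators may use the constants defining $\mathcal P$. We write $|\cdot|$ for Euclidean norms and $h_j$ for the normalised Hermite polynomials.

## 3. Asymptotic study

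We use three standard inequalities. Let $W$ be a standard normal vector, let $U=\langle u,W\rangle$ with $|u|=1$, and let $q$ be a polynomial in $W$ of degree at most $k\ge1$. Gaussian hypercontractivity and the Hermite recurrence give

$$\|q\|_4\le3^{k/2}\|q\|_2,\qquad\|Uq\|_2\le2\sqrt{k+1}\,\|q\|_2 .\tag{3.1}$$

By interpolation, $\|q\|_2\le3^k\|q\|_1$. For a univariate polynomial $P$ of degree at most $k$, Freud's inequality states that

$$\mathbb E|P'(U)|\le C\sqrt k\,\mathbb E|P(U)|\tag{3.2}$$

with an absolute constant $C$ (Freud, 1977; see also Eskenazis and Ivanisvili, 2020).

### 3.1. The exact rate for statistical query estimators

Put

$$r_n=\begin{cases}(\log n)^{-\alpha(a+1)/2},&0<\alpha\le\frac{a-1}{a+1},\\[4pt](\log\log n/\log n)^{\alpha/(1-\alpha)},&\frac{a-1}{a+1}<\alpha<1.\end{cases}$$

**Theorem 3.1.** Assume (H1)–(H4) with $\alpha<1$, and fix $A\ge1$. Then

$$c\,r_n\le\inf_{\hat\vartheta\in\mathrm{SQ}_n(A)}\ \sup\ \mathbb E\,\ell(\hat\vartheta)\le C\,r_n ,$$

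where the supremum is over $\mathcal P$ and over all admissible ways of answering the queries. The lower bound also holds for $\ell_\gamma$ at each fixed $\gamma\in(0,1)$, with $c$ depending on $\gamma$.

**Proof.** The upper bound is Theorem 4.1(i). For the lower bound, take an integer $d$, numbers $0<\sigma\le1/2$ and $\omega\ge2$, and a unit vector $u\in\mathbb R^d$. Put

$$c_0=\tfrac14\min(L,1),\qquad\rho=\sqrt{1-\sigma^2},\qquad\Omega=\omega/\sigma,\qquad\varepsilon=c_0\Omega^{-\alpha},$$

$$V=\xi_1,\qquad W=(\xi_2,\dots,\xi_{d+1}),\qquad U=\langle u,W\rangle,\qquad Z=\rho V+\sigma U .$$

Given $X$, let $Y$ have the following density on $[0,1]$:

$$1+m(Z)\operatorname{sgn}(y-\tfrac12),\qquad m(z)=c_0\sin z+\varepsilon\cos\Omega z .\tag{3.3}$$

Since $|m|\le1/2$, this density lies between $1/2$ and $3/2$.

Define a reference law $\mathbb P_0$ by replacing $m(Z)$ with $m_0=c_0\sin\rho V$ and taking the constant observation probability $\bar p=(1+p_0)/2$. Under $\mathbb P_0$ the index is $V$, and responses are missing completely at random. Finally, put

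$$\Delta=m(Z)-m_0,\qquad\eta=\frac{1-p_0}{4},\qquad s=\frac{1+\alpha}{1-\alpha}.$$

The theorem follows from the next three lemmas.

**Lemma 3.1.** There is $c_1>0$ such that (3.3) satisfies (H1)–(H3) whenever $\sigma\le c_1d^{-a/2}$. If $c_0\sigma\le\varepsilon/16$ and $|\langle u,u'\rangle|\le1/2$, then the conditional $\gamma$-quantiles for $u$ and $u'$ are at $L^1(\mathbb P_X)$ distance at least $\min(\gamma,1-\gamma)\,\varepsilon/18$.

**Proof.** We have $\|\theta\|^2\le1/\lambda_1+\sigma^2/\lambda_{d+1}$, which gives (H1). Next,

$$F(y\mid z)=y-m(z)\min(y,1-y),\qquad|m(z)-m(z')|\le4c_0|z-z'|^\alpha,$$

which gives (H2). Finally $\mu=1/2+m/4$, so $\mathbb E(YZ)=c_0e^{-1/2}/4\ge\kappa$.

Let $Z'$ be the index for $u'$. The Gaussian characteristic function gives $\mathbb E\cos^2\Omega Z\ge1/2$ and $\mathbb E(\cos\Omega Z\cos\Omega Z')\le e^{-\omega^2/2}\le1/4$. Hence $\mathbb E|\cos\Omega Z-\cos\Omega Z'|\ge1/4$, and

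$$\mathbb E|m(Z)-m(Z')|\ge\varepsilon/4-2c_0\sigma\ge\varepsilon/8 .$$

The two quantiles $\vartheta,\vartheta'$ satisfy

$$|m(Z)-m(Z')|\min(\vartheta,1-\vartheta)=|F(\vartheta\mid Z')-F(\vartheta'\mid Z')|\le\tfrac32|\vartheta-\vartheta'| .$$

Since $\min(\vartheta,1-\vartheta)\ge\frac23\min(\gamma,1-\gamma)$, the claim follows. ∎

**Lemma 3.2.** There is $K=K(p_0)\ge16$ with the following property. Let $k\ge1$, $\omega=K\sqrt k$ and $\sigma\le\omega^{-s}$. Then some measurable $r=r(V,U)$ with $|r|\le\eta$ satisfies

$$\mathbb E[rP(U)\mid V]=0,\qquad\mathbb E[(1+r)\Delta P(U)\mid V]=0\tag{3.4}$$

for all polynomials $P$ of degree at most $k$.

**Proof.** We first show that, for every value of $V$ and all $P,Q$ of degree at most $k$,

$$|\mathbb E_U[\Delta Q(U)]|\le\eta\,\mathbb E_U|P(U)+\Delta Q(U)| .\tag{3.5}$$

Let $\varphi$ be the standard normal density, and put $f=P\varphi$ and $g=Q\varphi$. Write $|\cdot|_1$ for the Lebesgue $L^1$ norm. Splitting at $|U|=4\sqrt k$ and using $\|P\|_2\le3^k\|P\|_1$ gives $\mathbb E|UP(U)|\le C\sqrt k\,\mathbb E|P(U)|$. Together with (3.2), this yields

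$$|tf(t)|_1\le C\sqrt k\,|f|_1,\qquad|f'|_1\le C\sqrt k\,|f|_1,$$

and likewise for $g$, with an absolute constant $C$. Choose $K$ so that $\iota=C/K\le\min(1/100,\eta/5)$.

As a function of $U=t$, we can write $\Delta=\varepsilon w+e$, where $w(t)=\cos(\omega t+\Omega\rho V)$ and $|e(t)|\le c_0\sigma|t|$. The condition $\sigma\le\omega^{-s}$ is equivalent to $c_0\sigma\omega\le\varepsilon$. Therefore $|eg|_1\le\iota\varepsilon|g|_1$. Integration by parts gives $|\int wg|\le|g'|_1/\omega\le\iota|g|_1$. Thus

$$\Big|\int\Delta g\Big|\le2\iota\varepsilon|g|_1 .\tag{3.6}$$

Integrating by parts with $|g|$ in place of $g$ also gives

$$|wg|_1\ge\int w^2|g|\ge(\tfrac12-\tfrac\iota4)|g|_1 .$$

Let a tilde denote translation by $\pi/\omega$. Then $\tilde w=-w$, $|f-\tilde f|_1\le\pi\iota|f|_1$ and $|g-\tilde g|_1\le\pi\iota|g|_1$. For $H=f+\varepsilon wg$ we have

$$H-\tilde H=2\varepsilon wg+(f-\tilde f)-\varepsilon w(g-\tilde g),\qquad|f|_1\le|H|_1+\varepsilon|g|_1 .$$

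It follows that $(2+\pi\iota)|H|_1\ge(1-\iota/2-2\pi\iota)\,\varepsilon|g|_1$. Hence

$$|f+\Delta g|_1\ge|H|_1-\iota\varepsilon|g|_1\ge0.4\,\varepsilon|g|_1 .$$

With (3.6), this proves (3.5).

Now allow the coefficients of $P$ and $Q$ to be bounded measurable functions of $V$, and integrate (3.5). The map $P+\Delta Q\mapsto-\mathbb E(\Delta Q)$ is then a well-defined linear functional of norm at most $\eta$ on a subspace of $L^1(\mathbb P_{(V,U)})$. By the Hahn–Banach theorem it is represented by a function $r$ with $|r|\le\eta$. Taking first $Q=0$ and then $P=0$ gives (3.4). ∎

Let $\mathbb P_u$ be the law of $O$ under (3.3) with $p=\bar p\,(1+r(V,U))$. This probability lies in $(p_0,1)$, so (H4) holds.

**Lemma 3.3.** In the setting of Lemma 3.2, let $\mathcal U$ be a finite set of unit vectors with $|\langle u,u'\rangle|\le t$ for $u\ne u'$. If $4t^{k+1}\le\tau^2/2$, then every query $\psi$ satisfies $|\mathbb E_u\psi-\mathbb E_0\psi|\le\tau$ for all but at most $16/\tau^2$ members of $\mathcal U$.

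**Proof.** Put $S=\operatorname{sgn}(Y-1/2)$. Then

$$D_u:=\frac{d\mathbb P_u}{d\mathbb P_0}-1=-(1-\delta)\frac{\bar p\,r}{1-\bar p}+\delta\Big(r+\frac{(1+r)\Delta S}{1+m_0S}\Big),\qquad|D_u|\le2 .$$

Under $\mathbb P_0$, the vector $W$ is independent of $(V,\delta,\delta Y)$. By (3.4), the Hermite expansion of $D_u$ in $U$ has no terms of degree at most $k$. Since

$$\mathbb E[h_i(\langle u,W\rangle)h_j(\langle u',W\rangle)]=\mathbf 1_{i=j}\langle u,u'\rangle^j,$$

we obtain $|\mathbb E_0D_uD_{u'}|\le4t^{k+1}$ for $u\ne u'$.

Suppose that $\mathbb E_0(\psi D_u)>\tau$ for $J$ vectors. Summing over them and applying the Cauchy–Schwarz inequality gives $\tau^2J^2\le4J+\tau^2J^2/2$. Thus $J\le8/\tau^2$. The same argument applies to $-\psi$. ∎

We now finish the proof of Theorem 3.1. Take

$$\omega=K\sqrt k,\qquad d=\lfloor k^{\max(1,s/a)}\rfloor,\qquad\sigma=\min(c_1,K^{-s})\,k^{-\max(a,s)/2}.$$

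Lemmas 3.1 and 3.2 both apply, and $\varepsilon\asymp k^{-\alpha(\max(a,s)+1)/2}$. Note that $s\le a$ is equivalent to $\alpha\le(a-1)/(a+1)$, and that $(s+1)/2=1/(1-\alpha)$.

- If $s\le a$, take $t=1/2$ and $k=\lceil C_A\log n\rceil$.
- If $s>a$, take $t=(k/d)^{1/4}\le k^{-c}$ and $k=\lceil C_A\log n/\log\log n\rceil$. Here $dt^2\ge k^{1+c}$.

In both cases $\varepsilon\asymp r_n$.

Draw vectors independently from $\{\pm d^{-1/2}\}^d$. Hoeffding's inequality and a union bound give a set $\mathcal U$ of $\lfloor e^{dt^2/4}\rfloor$ vectors whose pairwise inner products are at most $t$ in absolute value. For $C_A$ large enough, $|\mathcal U|\ge n^{4A}$ and $4t^{k+1}\le n^{-2A}/2$.

Under $\mathbb P_u$, answer each query by $\mathbb E_0\psi$ when this is admissible, and by $\mathbb E_u\psi$ otherwise. Fix the internal randomness of the estimator. By Lemma 3.3, for all but $16n^{3A}$ vectors $u$, its output is the one obtained when every answer is $\mathbb E_0\psi$. By Lemma 3.1, that output has $\ell_\gamma<\min(\gamma,1-\gamma)\varepsilon/36$ for at most one $u$. Averaging over $u$ and the internal randomness proves the bound for $\ell_\gamma$. Integrating the averaged bound over $\gamma$ proves it for $\ell$. ∎

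### 3.2. Arbitrary polynomial-time estimators

In the *continuous learning with errors* (CLWE) problem, one observes independent pairs $(G,\Theta)$ with $G\sim N(0,I_d)$. Under the null hypothesis, $\Theta$ is uniform on $[0,2\pi)$ and independent of $G$. Under the alternative,

$$\Theta=\omega_0\langle u,G\rangle+e\pmod{2\pi},$$

where $e\sim N(0,\varsigma^2)$ is independent noise and $u$ is one uniformly drawn unit vector.

**(H5)** For each fixed $B>0$, with $\omega_0=d+2$ and $\varsigma=d^{-B}$, no randomised test running in time $d^{O(1)}$ has both error probabilities tending to zero.

Bruna, Regev, Song and Tang (2021) proved that such a test would give a polynomial-time quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In our normalisation, their conditions are that $\omega_0\ge2\sqrt{2\pi d}$ and that $\omega_0/\varsigma$ is polynomially bounded. Both hold here.

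**Theorem 3.2.** Assume (H1)–(H5) with $\alpha<1$. No polynomial-time estimator satisfies $\sup_{\mathcal P}\mathbb E\,\ell(\hat\vartheta)=O(n^{-c})$ for any $c>0$.

**Proof.** Use (3.3) with $\omega=d$ and $\sigma=d^{-M}$, where $M=\max\{a,\,2/\alpha,\,4/(1-\alpha)\}$. For large $d$, (H1)–(H3) hold by Lemma 3.1. Moreover,

$$\varepsilon\le d^{-2},\qquad c_0\sigma d/\varepsilon\le d^{-2}.\tag{3.7}$$

The reduction rests on the following lemma.

**Lemma 3.4.** There are observation probabilities $p(V,U)\in(p_0,1)$ and a procedure with expected running time $d^{O(1)}$ that turns CLWE pairs into observations $O$ as follows. Each output has law within $O(\varsigma)$, in total variation, of $\mathbb P_0$ under the null. Under the alternative, it is within $O(\varsigma)$ of the model (3.3) with direction $u$ and mechanism $p$.

**Proof.** Fix an explicit smooth $2\pi$-periodic function $\chi$ with $\chi(t)=t$ on $[-1,1]$, and set

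$$g(v,t)=\frac{c_0}{\varepsilon}\big[\sin\rho v-\sin(\rho v+\sigma d\,\chi(t))\big].$$

By (3.7), $g$ and each of its derivatives in $t$ are $O(d^{-2})$, uniformly in $v$ and $t$. Let $g_j(v)$ be its Fourier coefficients in $t$, and put

$$S=\sum_{|j|\le d}g_j(V)e^{ijU/d}.$$

Then $S-g(V,U/d)$ is uniformly smaller than every inverse power of $d$. Also $c_0\sin Z+\varepsilon g(V,U/d)=m_0$ whenever $|U|\le d$. Hence $\mathbb E|c_0\sin Z+\varepsilon S-m_0|=o(\varsigma)$.

Take $p=\bar p\,(1+2S\cos\Omega Z)$, which lies in $(p_0,1)$ for large $d$. Then

$$\frac{p\,m(Z)}{\bar p}=(c_0\sin Z+\varepsilon S)+\varepsilon\cos\Omega Z+2c_0S\sin Z\cos\Omega Z+\varepsilon S\cos2\Omega Z .$$

Consider the three outcomes $o$: the response is missing, observed below $1/2$, or observed above $1/2$. Their conditional probabilities are $1-p$ and $p(1\mp m(Z))/2$. Up to an $L^1$ error $o(\varsigma)$, these therefore have the form

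$$\pi_o(V)+\operatorname{Re}\sum_{\nu\in\mathcal N}a_{o,\nu}(V)e^{i\nu U}.\tag{3.8}$$

Here the $\pi_o\ge c$ are the probabilities under $\mathbb P_0$. The set $\mathcal N\subset[d-2,d+2]\cup[2d-2,2d+2]$ has $O(d)$ elements. The coefficients are $O(d^{-2})$, sum to zero over $o$, and do not depend on $u$. Quadrature computes them to any inverse polynomial accuracy in polynomial time.

Draw $\nu$ uniformly from $\mathcal N$. If $\nu\le d+2$, take a CLWE pair and put $W=(\omega_0/\nu)G$. Accept it with probability $\exp\{-(|W|^2-|G|^2)/2\}$, and repeat until acceptance. The overall acceptance probability is $(\nu/\omega_0)^d\ge c$. The accepted $W$ is standard normal, and under the alternative $\Theta=\nu U+e$ modulo $2\pi$. If $\nu>d+2$, do the same with $\nu/2$ and then double $\Theta$.

Next draw $V\sim N(0,1)$, and draw $o$ with probabilities

$$\pi_o(V)+|\mathcal N|\operatorname{Re}\big(a_{o,\nu}(V)e^{i\Theta}\big).$$

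These are nonnegative for large $d$. If the response is observed, draw it uniformly on the relevant half of $[0,1]$. Generate the remaining scores of $X$ independently, when they are requested.

Under the null, averaging over $\Theta$ gives $\pi_o(V)$. Under the alternative, averaging over $\nu$ and $e$ gives (3.8) up to $O(\varsigma)$. ∎

Suppose now that an estimator as in Theorem 3.2 exists. Put $n=\lceil\varepsilon^{-3/c}\rceil$ and $n'=\lceil\varepsilon^{-5}\rceil$, both polynomial in $d$. Choose $B$ so that $(n+n')\varsigma\to0$. Generate $n+n'$ observations by Lemma 3.4, with a polynomial time cutoff. With probability tending to one, they can be coupled with an exact sample.

Fit $\hat\vartheta$ on the first $n$ observations. On the others, average

$$\delta\,(Y-\mu_0)\big(\hat\vartheta(\gamma,X)-\mu_0\big),\qquad\mu_0=\tfrac12+\tfrac14m_0,$$

with a fresh uniform $\gamma$ for each observation. Under the null, the conditional mean of this average is zero.

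Under the alternative, $\mu(Z)=\int_0^1\vartheta_\theta(\gamma,X)\,d\gamma$, so the conditional mean is at least

$$p_0\|\mu(Z)-\mu_0\|_2^2-\ell(\hat\vartheta)\ge p_0\varepsilon^2/64-\ell(\hat\vartheta).$$

Here $\ell(\hat\vartheta)=O_{\mathbb P}(\varepsilon^3)$. In both cases the conditional standard deviation of the average is at most $\varepsilon^{5/2}$. Thresholding at $p_0\varepsilon^2/128$ therefore contradicts (H5). ∎

## 4. Almost complete convergence and rate of convergence

### 4.1. Conditional distribution and quantile estimation

**Theorem 4.1.** Assume (H1)–(H4). There are estimators with the following losses, for some $c>0$ and with constants uniform over the laws concerned.

1. If $\alpha<1$, then $\ell(\hat\vartheta)=O_{a.co.}(r_n)$.
2. If $\alpha=1$, then $\ell(\hat\vartheta)=O_{a.co.}(n^{-c})$.
3. If $p(X)$ is a function of $Z$, and in particular for complete data, then $\ell(\hat\vartheta)=O_{a.co.}(n^{-c})$ for every $\alpha\in(0,1]$.
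4. Without restriction on computation, $\ell(\hat\vartheta)=O_{a.co.}(n^{-c})$ on all of $\mathcal P$, for every $\alpha\in(0,1]$.

We refer to these as parts (i)–(iv). The estimators in (i)–(iii) run in polynomial time and belong to $\mathrm{SQ}_n(1)$. Their bounds hold for all admissible answers.

**Proof.** By (2.1), it suffices in (i)–(iii) to work with queries of tolerance $n^{-1/3}$. If $\|f(O)\|_2\le B$, truncating $f$ at $Bn^{1/6}$ and rescaling shows that

$$\text{one query gives }\mathbb Ef(O)\text{ to within }2Bn^{-1/6}.\tag{4.1}$$

Put $N=n^{1/1000}$. Let $\mathcal G$ be the set of functions $g$ with $|g(z)-g(z')|\le|z-z'|^\alpha$. Call a subspace $\mathcal S\subset L^2(\mathbb P_X)$ *$\eta$-accurate* if $\operatorname{dist}(g(Z),\mathcal S)\le\eta$ for all $g\in\mathcal G$.

The first two lemmas reduce the problem to finding an accurate space of dimension at most $N$. The other four construct such spaces.

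**Lemma 4.1.** Let $\mathcal S,\mathcal Q\subset L^2(\mathbb P_X)$ have given orthonormal bases and dimensions at most $N$. Suppose that $\|q\|_4\le N\|q\|_2$ on $\mathcal Q$. Let $t:[0,1]\to[0,1]$ and $\mu_t=\mathbb E[t(Y)\mid X]$. One round of at most $2N^2$ queries gives a linear map $T$ on $\mathcal Q$ such that $\|Tq\|_\infty\le n^{1/25}\|q\|_2$ and

$$\|Tq-\mu_tq\|_2\le p_0^{-1/2}\operatorname{dist}(\mu_tq,\mathcal S)+Cn^{-1/250}\|q\|_2 .$$

**Proof.** Let $\Phi$ be the vector of basis functions of $\mathcal S$. Put $\nu=n^{-1/50}$, $E=\{|\Phi|^2\le N/\nu\}$ and $\Psi=\Phi\mathbf 1_E$. By Markov's inequality, $\mathbb P(E^c)\le\nu$. Define

$$M=\mathbb E(\delta\Psi\Psi^\top)+\nu I,\qquad\mathbf r(q)=\mathbb E(\delta\,t(Y)\,q\,\Psi),\qquad\mathbf c(q)=M^{-1}\mathbf r(q).$$

By (H4), $\mathbf c(q)$ minimises $\mathbb E[p\mathbf 1_E(\mu_tq-\mathbf c^\top\Phi)^2]+\nu|\mathbf c|^2$. Comparison with the orthogonal projection of $\mu_tq$ on $\mathcal S$ gives

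$$p_0\|(\mu_tq-\mathbf c(q)^\top\Psi)\mathbf 1_E\|_2^2\le\operatorname{dist}(\mu_tq,\mathcal S)^2+\nu\|q\|_2^2 .$$

Outside $E$ we have $\|\mu_tq\mathbf 1_{E^c}\|_2\le N\nu^{1/4}\|q\|_2=n^{-1/250}\|q\|_2$.

Estimate the entries of $M$ and of the linear map $\mathbf r$ by (4.1). Both errors have operator norm at most $e=2N^2\nu^{-1}n^{-1/6}\le\nu/2$. Bessel's inequality gives $|\mathbf r(q)|\le\|q\|_2$. Therefore $\hat{\mathbf c}=\hat M^{-1}\hat{\mathbf r}$ satisfies

$$|\hat{\mathbf c}(q)-\mathbf c(q)|\le4e\nu^{-2}\|q\|_2\le Cn^{-1/10}\|q\|_2,\qquad|\hat{\mathbf c}(q)|\le2\nu^{-1}\|q\|_2 .$$

The map $Tq=\hat{\mathbf c}(q)^\top\Psi$ has both stated properties. ∎

**Lemma 4.2.** Given an orthonormal basis of an $\eta$-accurate space of dimension at most $N$, one round of $O(N^2\sqrt n)$ queries gives an estimator with $\ell(\hat\vartheta)\le C(\eta+n^{-1/250})$.

**Proof.** For each $y$ in a regular grid of mesh $1/\lceil\sqrt n\,\rceil$, apply Lemma 4.1 with $q=1$ and $t=\mathbf 1_{[0,y]}$. This defines $\hat F(y\mid x)$ on the grid. Extend it as a step function of $y$. Since $F$ is monotone in $y$, the extension adds at most $n^{-1/2}$ to the integrated error. Put

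$$\hat\vartheta(\gamma,x)=\int_0^1\mathbf 1\{\hat F(y\mid x)<\gamma\}\,dy .\tag{4.2}$$

The true quantile satisfies the same formula with $F$ in place of $\hat F$. By Fubini's theorem,

$$\ell(\hat\vartheta)\le\int_0^1\|\hat F(y\mid X)-F(y\mid Z)\|_1\,dy,$$

and the claim follows from (H2). ∎

The next lemma uses the usual weighted Hermite truncation; compare Adcock, Griebel and Maier (2024).

**Lemma 4.3.** There is an explicit polynomial space $\mathcal S_0$, of dimension at most $N$, whose distance from any $\alpha$-Hölder function on $\mathcal H$ with constant one is at most $C(\log n)^{-\alpha(a+1)/2}$. In particular, $\mathcal S_0$ is $C(\log n)^{-\alpha(a+1)/2}$-accurate.

**Proof.** For a finitely supported multi-index $\mathbf i$, put $w(\mathbf i)=\sum_ji_j/\lambda_j$. Let $\mathcal S_0$ be spanned by the products $\prod_jh_{i_j}(\xi_j)$ with $w(\mathbf i)\le B$. For every $t>0$,

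$$\dim\mathcal S_0\le e^{tB}\prod_j(1-e^{-t/\lambda_j})^{-1}\le\exp(tB+Ct^{-1/a}).$$

This is at most $N$ for $t=B^{-a/(a+1)}$ and $B=(c\log n)^{a+1}$ with $c$ small.

If $f$ is $\Lambda$-Lipschitz on $\mathcal H$, its Hermite coefficients satisfy $\sum_{\mathbf i}w(\mathbf i)f_{\mathbf i}^2\le\Lambda^2$. Indeed, $f^{(d)}=\mathbb E(f\mid\xi_1,\dots,\xi_d)$ satisfies $\sum_j\lambda_j^{-1}(\partial_{\xi_j}f^{(d)})^2\le\Lambda^2$ almost everywhere. Apply Parseval's identity and let $d\to\infty$. Hence $\operatorname{dist}(f,\mathcal S_0)\le\Lambda B^{-1/2}$.

If $f$ is $\alpha$-Hölder with constant one, the function $x\mapsto\inf_{x'}\{f(x')+h^{\alpha-1}\|x-x'\|\}$ is $h^{\alpha-1}$-Lipschitz and lies within $h^\alpha$ of $f$. Taking $h=B^{-1/2}$ gives $\operatorname{dist}(f,\mathcal S_0)\le2B^{-\alpha/2}$. ∎

**Lemma 4.4.** For $g\in\mathcal G$ and $k\ge1$, there is a polynomial $P$ of degree at most $k$ such that, in the notation of (3.1),

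$$\|(g-P)(U)\,q(W)\|_2\le Ck^{-\alpha/2}\|q\|_2\quad\text{whenever }\deg q\le k .$$

**Proof.** We may assume $g(0)=0$. Jackson's theorem gives $P$ with $|g-P|\le Ck^{-\alpha/2}$ on $I=[-14\sqrt k,14\sqrt k]$. Thus $|P|\le Ck^{\alpha/2}$ on $I$. By Chebyshev's bound on the growth of polynomials,

$$|g(t)|+|P(t)|\le Ck^{\alpha/2}\Big(\frac{|t|}{7\sqrt k}\Big)^k\qquad(t\notin I).$$

Now use Hölder's inequality, the bound $\|U^k\|_4\le(2\sqrt k)^k$ and (3.1). The event $U\notin I$ contributes at most

$$Ck^{\alpha/2}(2\sqrt3/7)^k\|q\|_2\le Ck^{-\alpha/2}\|q\|_2 .\qquad∎$$

Fix integers $d\ge2$ and $k\ge1$ with $d^{2k+1}\le N$, and put $\zeta=d^{-\alpha/4}$. Note that $\zeta\ge n^{-1/250}$.

For a unit vector $v\in\mathbb R^d\subset\ell^2$, let $V=\sum_{j\le d}v_j\xi_j$. Let $W$ be the projection of $(\xi_1,\dots,\xi_d)$ on $v^\perp$. Decompose

$$b=\rho v+\beta+b',\qquad Z=\rho V+\langle\beta,W\rangle+Z',$$

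where $\beta\in v^\perp\cap\mathbb R^d$ and $b'$ contains the coordinates beyond $d$. The variables $V,W,Z'$ are independent, and $|b'|^2\le R^2\lambda_{d+1}\le C/d$.

Divide $\mathbb R$ into $d$ intervals $I$ of equal standard normal probability. Let $\mathcal S(v)$ be spanned by the functions $\mathbf 1_I(V)P(W)$ with $\deg P\le2k$. It has an explicit orthonormal basis, and its dimension is at most $d^{2k+1}$.

**Lemma 4.5.** If $|v-b|\le\sigma$, then for $g\in\mathcal G$ and $\deg q\le k$,

$$\operatorname{dist}\big(g(Z)q(W),\mathcal S(v)\big)\le C\big[(\sigma/\sqrt k)^\alpha+\zeta\big]\|q\|_2 .$$

**Proof.** Let $\bar V$ be the point nearest to zero in the closure of the interval containing $V$. The bounded intervals have total length $O(\sqrt{\log d})$. On each unbounded interval, the conditional mean of $(V-\bar V)^2$ is at most one. Hence

$$\mathbb E(V-\bar V)^2\le C\log d/d .\tag{4.3}$$

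Replacing $g(Z)$ by $g(\rho\bar V+\langle\beta,W\rangle)$ causes an error of at most $|\rho(V-\bar V)+Z'|^\alpha$. This bound is independent of $W$ and has $L^2$ norm at most $C\zeta$.

On each interval, the function $t\mapsto g(\rho\bar V+|\beta|t)$ has Hölder constant at most $\sigma^\alpha$. Applying Lemma 4.4 to it completes the proof. ∎

The next lemma is the main step. Fitting an operator on polynomials of degree $j$ determines the index more precisely than a first moment does, by a factor $\sqrt j$. This factor is needed to match the lower bound.

**Lemma 4.6.** There are constants $\sigma_0\le1/2$, $k_0$ and $C_2$ with the following property. Suppose that $k\ge k_0$, and that we are given $\hat\kappa$, $v$ and $\sigma$ with $|\hat\kappa-\kappa_*|\le\kappa/32$ and $|v-b|\le\sigma\le\sigma_0$. If

$$\sigma\ge C_2\zeta,\qquad\sigma^{1-\alpha}\ge C_2k^{-(1+\alpha)/2},\tag{4.4}$$

then two rounds of $O(N^2)$ queries give, in polynomial time, a unit vector $v'\in\mathbb R^d$ with $|v'-b|\le\sigma/2$.

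**Proof.** Let $1\le j\le k$, to be chosen below. We consider bilinear forms in $(q,q')$, where $q$ and $q'$ range over the spans of the Hermite polynomials in $W$ of total degree $j-1$ and $j$ respectively. Their norms are operator norms with respect to $L^2$. Put

$$G(q,q')=\mathbb E[\mu(Z)qq'],\qquad\Lambda_w(q,q')=\mathbb E[\langle w,W\rangle qq']\quad(w\in v^\perp\cap\mathbb R^d).$$

*Estimating $G$.* Apply Lemma 4.1 with $t(y)=y$, with $\mathcal S=\mathcal S(v)$, and with $\mathcal Q$ the polynomials in $W$ of degree at most $k$. The moment condition holds by (3.1). Then estimate the matrix of $(q,q')\mapsto\mathbb E[(Tq)q']$ by (4.1), with error at most $2Nn^{1/25-1/6}$ in norm. By Lemma 4.5, the result $\hat G$ satisfies

$$\|\hat G-G\|\le C\big[(\sigma/\sqrt k)^\alpha+\zeta\big].\tag{4.5}$$

*Linearising $G$.* Let $\Gamma(t)=\mathbb E\mu(\rho V+Z'+t)$, so that $G(q,q')=\mathbb E[\Gamma(\langle\beta,W\rangle)qq']$. Since $0\le\mu\le1$ and $\rho V+Z'$ is normal with variance at least $3/4$, we have $|\Gamma''|\le C$.

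The identity $\mathbb E(W\mid Z)=\beta Z$ and Gaussian integration by parts give

$$\kappa_*\beta=\mathbb E[\mu(Z)W]=\beta\,\mathbb E\,\Gamma'(\langle\beta,W\rangle).$$

Hence $|\kappa_*\beta-\Gamma'(0)\beta|\le C\sigma^2$. Write $\langle\beta,W\rangle=|\beta|U$ with $U$ a unit-variance linear function of $W$. By Taylor's formula,

$$|\Gamma(\langle\beta,W\rangle)-\Gamma(0)-\kappa_*\langle\beta,W\rangle|\le C\sigma^2(1+U^2).$$

As $\mathbb E(qq')=0$, the second inequality in (3.1) yields

$$\|G-\Lambda_{\kappa_*\beta}\|\le C\sigma^2j .\tag{4.6}$$

*Recovering $\beta$.* Evaluating $\Lambda_w$ at $h_{j-1}$ and $h_j$ in the direction of $w$ shows that $\|\Lambda_w\|\ge\sqrt j\,|w|$.

Let $\hat w$ minimise $\|\hat G-\Lambda_w\|$ over $|w|\le1$, to within $\zeta$. This is a convex problem, solved in polynomial time by the subgradient method. The point $\kappa_*\beta$ is feasible. By (4.5) and (4.6),

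$$\sqrt j\,|\hat w-\kappa_*\beta|\le C\big[(\sigma/\sqrt k)^\alpha+\zeta+\sigma^2j\big].$$

Let $v'$ be $v+\hat w/\hat\kappa$ scaled to unit length. Scaling at most doubles its distance to $b$. We also have $1-\rho\le\sigma^2/2$, $|b'|\le C\zeta$ and $|\kappa_*/\hat\kappa-1|\le1/31$. Therefore, for some $C_1\ge1$,

$$|v'-b|\le\frac\sigma{15}+C_1\frac{(\sigma/\sqrt k)^\alpha}{\sqrt j}+C_1\zeta+C_1\sigma^2\sqrt j .$$

Take $C_2=8C_1$, $\sigma_0=1/C_2$ and $j=\min(k,\lfloor\sigma_0^2/\sigma^2\rfloor)$. The last two terms are then at most $\sigma/8$ each. If $j=k$, so is the second term, by (4.4). If $j<k$, the second term is at most $2C_1k^{-\alpha/2}\sigma/\sigma_0$, which is at most $\sigma/8$ for $k\ge k_0$. The sum is less than $\sigma/2$. ∎

We can now complete the proof of Theorem 4.1.

*Initialisation.* In every use below, $d\to\infty$. Lemmas 4.1 and 4.3, followed by clipping to $[0,1]$, give $\hat\mu$ with $\|\hat\mu(X)-\mu(Z)\|_2\to0$ uniformly over $\mathcal P$. Let $w\in\mathbb R^d$ estimate $(\mathbb E[\hat\mu(X)\xi_j])_{j\le d}$ by (4.1). By Bessel's inequality,

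$$|w-\kappa_*b|\le\|\hat\mu(X)-\mu(Z)\|_2+2\sqrt d\,n^{-1/6}+|b'|\to0 .$$

So for large $n$, the choices $\hat\kappa=|w|$ and $v=w/|w|$ satisfy $|\hat\kappa-\kappa_*|\le\kappa/32$ and $|v-b|\le\sigma_0$.

*Part (i).* If $\alpha\le(a-1)/(a+1)$, use Lemmas 4.2 and 4.3. This estimator makes no use of the index structure.

Otherwise, recall that $s=(1+\alpha)/(1-\alpha)$. Take $k=\lfloor c\log n/\log\log n\rfloor$ and $d=\lceil k^{2s/\alpha}\rceil$, with $c$ so small that $d^{2k+1}\le N$. Then $\zeta\le k^{-s/2}$.

Apply Lemma 4.6 with $\sigma=\sigma_0,\sigma_0/2,\dots$ until (4.4) fails. This takes $O(\log n)$ steps and gives $|v-b|\le Ck^{-s/2}$. By Lemma 4.5 with $q=1$, the space $\mathcal S(v)$ has accuracy

$$C\big(k^{-\alpha(s+1)/2}+k^{-s/2}\big)\le Ck^{-\alpha/(1-\alpha)}\le Cr_n .$$

Lemma 4.2 concludes.

*Part (ii).* Take a fixed integer $k\ge\max(k_0,C_2)$ and $d=\lfloor N^{1/(2k+1)}\rfloor$. Since $\alpha=1$, the second condition in (4.4) holds for every $\sigma$. The iteration therefore reaches $|v-b|\le C_2\zeta$, and $\zeta\le n^{-c}$. Lemmas 4.5 and 4.2 conclude.

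*Part (iii).* Write $p=p(Z)$ and $[f]_j=\mathbb E[f(Z)h_j(Z)]$. By Lemma 4.4, there is a polynomial $P$ of degree at most a constant $k_1$ with $\|(\mu-P)(Z)\,Z\|_2\le p_0\kappa/4$. Then $ZP(Z)$ has mean at least $3\kappa/4$ and $L^2$ norm at most $2$. Expanding it in Hermite polynomials gives

$$[p\mu]_1\ge\frac{p_0\kappa}2-2\Big(\sum_{j=1}^{k_1+1}[p]_j^2\Big)^{1/2}.$$

Thus $|[f]_j|\ge c$ for some $f\in\{p,p\mu\}$ and some $1\le j\le k_1+1$.

Take $k=1$, $d=\lfloor N^{1/3}\rfloor$ and the initial $v$, for which $\rho\ge7/8$. The addition formula for Hermite polynomials gives

$$\mathbb E[f(Z)h_j(V)]\,v+j^{-1/2}\,\mathbb E[f(Z)h_{j-1}(V)W]=[f]_j\,\rho^{j-1}(b-b').$$

Since $\mathbb E(\delta\mid X)=p(Z)$ and $\mathbb E(\delta Y\mid X)=(p\mu)(Z)$, each of these finitely many vectors can be estimated by (4.1) to within $C\sqrt d\,n^{-1/6}$. Normalise the longest estimate, and choose its sign to correlate positively with $v$. The result lies within $Cd^{-1/2}$ of $b$. Lemmas 4.5 and 4.2 conclude.

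*Part (iv).* Let $d=\lfloor n^{1/4}\rfloor$. Consider the functions $g(\sum_{j\le d}v_j\xi_j)$, where $v$ lies in a $1/d$-net of the unit sphere and $g$ is constant on each of the $d$ intervals, with values in $\{0,1/d,\dots,1\}$. There are at most $\exp(Cd\log d)$ such functions. By (4.3) and (H2), each $F(y\mid Z)$ lies within $Cd^{-\alpha/4}$ of one of them in $L^2$.

For each grid point $y$ of Lemma 4.2, minimise the empirical mean of $\delta(\mathbf 1_{Y\le y}-g)^2$ over this class. By Hoeffding's inequality, all these means are within $n^{-1/3}$ of their expectations, outside events of summable probability. By (H4), the minimisers then satisfy

$$p_0\|\hat F(y\mid X)-F(y\mid Z)\|_2^2\le Cd^{-\alpha/2}+2n^{-1/3}.$$

Formula (4.2) gives $\ell(\hat\vartheta)=O_{a.co.}(n^{-\alpha/16})$. ∎

### 4.2. A fixed quantile level

**Corollary 4.1.** Fix $\gamma\in(0,1)$. Restrict $\mathcal P$ to the laws whose conditional density on $[0,1]$ lies between fixed constants $f_-\in(0,1/2]$ and $f_+\ge3/2$. Then Theorem 3.1 and parts (i)–(iii) of Theorem 4.1 hold for the loss $\ell_\gamma$.

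**Proof.** The laws (3.3) satisfy the restriction, so the lower bound is unchanged.

For the upper bounds, note that $\vartheta=\vartheta_\theta(\gamma,X)$ is an $\alpha$-Hölder function of $Z$ with constant $L/f_-$. Take the $\eta$-accurate space constructed above, with $\Psi$ and $E$ as in Lemma 4.1. Minimise the convex function

$$\mathbf c\mapsto\mathbb E\big[\delta\,(Y-\mathbf c^\top\Psi)\,(\gamma-\mathbf 1\{Y<\mathbf c^\top\Psi\})\big]$$

over $|\mathbf c|\le1$. Its gradient has norm at most one, and (4.1) gives it to within $2\sqrt N\,n^{-1/6}$. Averaging $\lceil n^{1/20}\rceil$ projected subgradient iterates therefore minimises the function to within $Cn^{-1/40}$.

Given $X$, the excess check loss of a value $w$ is $\int_\vartheta^w(F(y\mid Z)-\gamma)\,dy$. It lies between $f_-(\bar w-\vartheta)^2/2$ and $f_+(w-\vartheta)^2/2$, where $\bar w$ is $w$ clipped to $[0,1]$. Comparing with the orthogonal projection of $\vartheta$ shows that the clipped fit satisfies

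$$\|(\hat\vartheta-\vartheta)\mathbf 1_E\|_2^2\le C(\eta^2+n^{-1/40}).$$

Since $\mathbb P(E^c)\le n^{-1/50}$, the result follows. ∎

## 5. Conclusion

For Gaussian curves with known covariance and a bounded response correlated with the index, MAR responses preserve polynomial rates when computation is unrestricted. They also preserve them in polynomial time if the link is Lipschitz, or if the missingness depends only on the index. For every Hölder exponent below one, missingness depending on just one further direction forces logarithmic rates on polynomial SQ estimators, and these rates were determined up to constants.

The exact logarithmic lower bounds are proved only for SQ estimators. For arbitrary polynomial-time estimators, we excluded polynomial rates under the CLWE assumption. The exponents of the polynomial upper bounds were not optimised, and the upper bounds do not cover unknown or non-Gaussian laws of the curve.

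## References

Adcock, B., Griebel, M., and Maier, G. (2024). The Sample Complexity of Learning Lipschitz Operators with Respect to Gaussian Measures. arXiv:2410.23440.

Aït-Saïdi, A., Ferraty, F., Kassa, R., and Vieu, P. (2008). Cross-Validated Estimations in the Single-Functional Index Model. *Statistics*, 42, 475–494.

Allal, A., Kadiri, N., and Rabhi, A. (2024). Asymptotic Normality of Single Functional Index Quantile Regression for Functional Data with Missing Data at Random. *Econometrics. Ekonometria*, 28(1), 26–38.

Brillinger, D. R. (1982). A Generalized Linear Model with "Gaussian" Regressor Variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. *Proceedings of STOC 2021*.

Chen, D., Hall, P., and Müller, H.-G. (2011). Single and Multiple Index Functional Regression Models with Nonparametric Link. *Annals of Statistics*, 39, 1720–1747.

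Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-Statistical Gaps in Gaussian Single-Index Models. arXiv:2403.05529.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Ren, L. (2025). Algorithms and SQ Lower Bounds for Robustly Learning Real-Valued Multi-Index Models. arXiv:2505.21475.

Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. (2021). The Optimality of Polynomial Regression for Agnostic Learning under Gaussian Marginals in the SQ Model. *Proceedings of COLT 2021*.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures. *Proceedings of FOCS 2017*.

Eskenazis, A., and Ivanisvili, P. (2020). Dimension Independent Bernstein–Markov Inequalities in Gauss Space. *Journal of Approximation Theory*, 253, 105377.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical Algorithms and a Lower Bound for Detecting Planted Cliques. *Journal of the ACM*, 64(2).

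Ferraty, F., Sued, M., and Vieu, P. (2013). Mean Estimation with Data Missing at Random for Functional Covariables. *Statistics*, 47, 688–706.

Ferraty, F., and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer.

Freud, G. (1977). On Markov–Bernstein-Type Inequalities and Their Applications. *Journal of Approximation Theory*, 19, 22–37.

Kadiri, N., Mekki, S. D., and Rabhi, A. (2023). Single Functional Index Quantile Regression for Functional Data with Missing Data at Random. *Econometrics. Ekonometria*, 27(3).

Kakade, S., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient Learning of Generalized Linear and Single Index Models with Isotonic Regression. *Advances in Neural Information Processing Systems*, 24.

Kearns, M. (1998). Efficient Noise-Tolerant Learning from Statistical Queries. *Journal of the ACM*, 45, 983–1006.

Ling, N., Liang, L., and Vieu, P. (2015). Nonparametric Regression Estimation for Functional Stationary Ergodic Data with Missing at Random. *Journal of Statistical Planning and Inference*, 162, 75–87.

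Mas, A. (2012). Lower Bound in Regression for Functional Data by Representation of Small Ball Probabilities. *Electronic Journal of Statistics*, 6, 1745–1778.

Song, M. J., Zadik, I., and Bruna, J. (2021). On the Cryptographic Hardness of Learning Single Periodic Neurons. *Advances in Neural Information Processing Systems*, 34.

Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. (2026). High-Dimensional Estimation with Missing Data: Statistical and Computational Limits. arXiv:2603.16712.
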